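\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbf I}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\op}{_{\mathrm{op}}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\al}{\bm\alpha}
\newcommand{\Sig}{\mathbf\Sigma}
\newcommand{\bA}{\mathbf A}
\newcommand{\bE}{\mathbf E}
\newcommand{\bG}{\mathbf G}
\newcommand{\bK}{\mathbf K}
\newcommand{\bO}{\mathbf O}
\newcommand{\bQ}{\mathbf Q}
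\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bPi}{\mathbf\Pi}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\fm}{\mathfrak m}
\newcommand{\ii}{\mathrm i}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}
\begin{center}
{\large\bfseries Vanishing Covariance Breaks and the Power Envelope of\\
Alpha Tests in High-Dimensional Gaussian Factor Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Ridge tests of zero alpha gain power by estimating the residual covariance, and they are calibrated as if that covariance were constant. We determine how much power survives when the covariance can respond slightly to past returns. The model is Gaussian, with $N/T\to c\in(0,\infty)$, covariance eigenvalues bounded away from zero and infinity, and unknown eigenvectors. Power is evaluated against Gaussian local pricing errors whose covariance is a function of the residual covariance. There is a sharp threshold at breaks of spectral norm $T^{-1/2}$. Below it, nothing changes. Above it, one break can drive the size of fixed-ridge tests and their Cauchy combinations to one. For any finite set of known break dates, we obtain the exact asymptotic power envelope over all valid tests. A test tuned to the spectrum and the signal allocation attains it and has exact finite-sample level under breaks of any magnitude. For one break at an unknown date, we obtain the envelope over all asymptotically similar tests. The loss is strict except for one allocation of the pricing errors. When $c\ge1$, it can take power from nearly one to nearly the significance level.
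\end{abstract}

\section{Introduction}
A linear factor pricing model is evaluated by asking whether the intercepts of all test assets vanish. The Gibbons--Ross--Shanken (GRS) test \citep{GRS} weights the estimated intercepts by the inverse sample covariance of the residuals. This weighting is a source of power, because it favors portfolios in which residual risk is hedged. It requires regularization once the number of assets $N$ is comparable to the number of dates $T$.

Many high-dimensional alpha tests avoid inverting an unrestricted sample covariance \citep{Fan,PY}, and some allow dependent observations \citep{FMW}. A second line of work keeps the inverse and regularizes it \citep{Chen,LAP,ARHT}. In this way \citet{CKMS} extend the GRS test to $N>T$. \citet{ZZ} derive the joint limit of the resulting statistics across ridge values and combine them by the Cauchy rule. The closest optimality results concern independent observations. \citet{RL} optimize power among shrinkage statistics when $N<T$, and \citet{Wang} computes maximin power for two-sample tests under spiked covariances.

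The pricing restriction, however, concerns means only. Covariances of returns are known to respond to the size and sign of past returns \citep{KN}. For fixed $N$ this is harmless. A covariance change that tends to zero does not affect the GRS limit, and heteroskedasticity-robust tests \citep{MR} handle larger changes with no loss of local power when the covariance is in fact constant. We ask what the best test can achieve in high dimensions if it must tolerate a small amount of such feedback.

We answer this question for Gaussian residuals, $N/T\to c\in(0,\infty)$, and any limiting spectrum with compact support in $(0,\infty)$. The alternatives are the random local alternatives of \citet{ZZ}, with Gaussian draws and an allocation that is a function of the residual covariance. Power is the worst case over covariance eigenvectors and factor loadings. Under the null, the covariance may jump by at most $r_T$ in spectral norm, in a direction that depends on earlier returns. There are three main findings.
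\begin{enumerate}[label=(\roman*)]
\item If $\sqrt T r_T\to0$, the ridge statistics keep their null limit. If $\sqrt T r_T\to\infty$, one break of rank two can make all of them diverge.
\item Above this threshold, no valid test can in general recover the original power. For breaks at known sample fractions $u_1<\dots<u_{M-1}$, with $u_0=0$ and $u_M=1$, the optimal squared noncentrality is
\[
 \frac1{2cd^2}\sum_{k=1}^M(u_k^2-u_{k-1}^2)\,\cI(c/u_k).
\]
Here $d$ is the factor-mean correction and $\cI$ is a nonincreasing function determined by the cross-ridge covariance of \citet{ZZ}. The value does not depend on $r_T$: breaks just above the threshold cost as much as unrestricted breaks.
\item Suppose only that the null rejection probability tends to the nominal level under a \emph{single} such break, whatever its date. Then the sum is replaced by the corresponding integral. For these tests, one vanishing break is as costly as arbitrary martingale-difference residuals with bounded conditional third moments.
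\end{enumerate}

The main step is a transport result for the posterior law of the covariance eigenvectors. Allowing for a local alpha changes this posterior by a nonvanishing amount, but the change can be reproduced by a rotation of any order larger than $T^{-1/2}$. A null model can therefore use its breaks to erase whatever later returns would reveal about earlier evidence of alpha.

Several tools are borrowed. The efficient spectral weight comes from \citet{LP}. We use a weak form of eigenvector equidistribution, derived by the standard quantum-ergodicity argument; \citet{DLY} and \citet{LinPan} prove sharper estimates for regular spectra. Our sequential coupling is of the kind used by \citet{Tal}. \citet{HPT} use a mixture likelihood expansion for a different problem, that of testing a covariance matrix. The attaining tests build on rotation tests \citep{Lang}, inverse-normal combination of stagewise $p$-values \citep{LW}, and online projection tests \citep{LYZL}.

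Section~\ref{sec:method} sets out the model and a regime-wise ridge test. Section~\ref{sec:theory} gives the size and power theorems, Section~\ref{sec:loss} evaluates the loss analytically, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\medskip\noindent\textit{Notation.}
The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|\op$ and $\|\cdot\|_{\mathrm F}$. The traceless part of a $t\times t$ matrix is $\mathring\bA=\bA-t^{-1}(\tr\bA)\I$. The level $\eta\in(0,1)$ is fixed, $z_{1-\eta}=\Phi^{-1}(1-\eta)$, and $\cE(\delta)=\Phi(\delta-z_{1-\eta})$. Tests may be randomized. Constants $C$ do not depend on $N$ or $T$.

\section{From a constant covariance to covariance regimes}\label{sec:method}
\subsection{The model and the null classes}
We observe
\[
 \bm y_t=\al+\mathbf B\bm f_t+\bm\varepsilon_t\in\R^N,\qquad t=1,\dots,T,
\]
where the factors $\bm f_t\in\R^p$ are treated as nonrandom and $p$ is fixed. Put $\bm x_t=(1,\bm f_t\tp)\tp$. A \emph{Gaussian null} is a law with $\al=\bm0$, arbitrary nonrandom $\mathbf B$, and residuals adapted to a filtration $(\cF_t)$ such that
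\[
 \bm\varepsilon_t\mid\cF_{t-1}\sim\cN(\bm0,\Sig_t),\qquad \Sig_t\succ0\text{ is $\cF_{t-1}$-measurable}.
\]
The filtration may contain unobserved variables. The conditional alpha is exactly zero at every date.

A \emph{schedule} is a fixed finite set $\cU=\{u_1<\dots<u_{M-1}\}\subset(0,1)$. Put $u_0=0$, $u_M=1$ and $t_k=\lfloor u_kT\rfloor$. Regime $k$ consists of the dates $t_{k-1}<t\le t_k$. Let $\cP_T(\cU)$ be the set of Gaussian nulls for which $\Sig_t$ is constant within each regime.

Fix eigenvalues $\tau_{1,N},\dots,\tau_{N,N}$ with empirical distribution $H_N$, and let $\cO_N$ be the set of symmetric matrices with these eigenvalues. The subclass $\cP_T(\cU,r)$ of $\cP_T(\cU)$ is defined by
\begin{equation}\label{eq:small}
 \Sig_1\in\cO_N\text{ is nonrandom},\qquad \max_t\|\Sig_t-\Sig_1\|\op\le r\quad\text{almost surely}.
\end{equation}

\subsection{Regularity conditions}
\begin{assumption}[Dimensions, spectrum and design]\label{ass:base}\leavevmode
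\begin{enumerate}[label=(\roman*)]
\item $\sqrt T\,|N/T-c|\to0$ for some $c\in(0,\infty)$.
\item All $\tau_{r,N}$ lie in a fixed interval $[\underline\tau,\overline\tau]\subset(0,\infty)$, and the $1$-Wasserstein distance from $H_N$ to a distribution $H$ is $o(N^{-1/2})$.
\item The $\bm x_t$ are uniformly bounded, and $T^{-1}\sum_{t\le uT}\bm x_t\bm x_t\tp\to u\mathbf D$ for each $u\in(0,1]$, where $\mathbf D\succ0$.
\end{enumerate}
\end{assumption}
The rates in (i) and (ii) are needed only to quote Proposition~\ref{prop:ZZ}. Write $d=(\mathbf D^{-1})_{11}$, $\av f=\int f\,dH$ and $\epsilon_T=T^{-1/2}N^{-1}$.

\begin{assumption}[Local alternatives]\label{ass:alt}
Under the alternative, the $\bm\varepsilon_t$ are i.i.d.\ $\cN(\bm0,\Sig)$ with $\Sig\in\cO_N$. Independently, $\al\sim\cN\{\bm0,\epsilon_T\,\omega(\Sig)\}$, where $\omega\ge0$ is continuous on $[\underline\tau,\overline\tau]$ and $\av\omega>0$.
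\end{assumption}
The power of a test $\phi_T$ is
\[
 \beta_T(\phi_T)=\inf_{\Sig\in\cO_N}\E_{\al}\inf_{\mathbf B}\E_{\al,\mathbf B,\Sig}\,\phi_T .
\]
There is no break under the alternative, so any loss of power is due solely to the size requirement. Tests may use the eigenvalues and $\omega$, and no invariance is imposed on them.

\subsection{Ridge statistics and their information}
Let $\widehat\al$ and $\bS_T$ be the least-squares intercept and residual covariance, with divisor $T$. Let $d_T$ be the $(1,1)$ entry of $(T^{-1}\sum_t\bm x_t\bm x_t\tp)^{-1}$. With $\bQ_T(\lambda)=(\bS_T+\lambda\I)^{-1}$, the statistic of \citet{CKMS} is
\[
 W_T(\lambda)=\frac{\widehat\al\tp\bQ_T(\lambda)\widehat\al}{d_T},\qquad
 Z_T(\lambda)=\frac{\sqrt T\{W_T(\lambda)-\widehat\xi_T(\lambda)\}}{\widehat\Delta_T(\lambda)^{1/2}},
\]
where $\widehat\xi_T=\{1-T^{-1}\tr(\bS_T\bQ_T)\}^{-1}-1$ and $\widehat\Delta_T=2(\widehat\xi_T+\lambda\widehat\xi_T')(1+\widehat\xi_T)^2$.

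We need the population quantities at a general aspect ratio $\kappa>0$, which is suppressed in the notation. Let $b_\lambda\in(0,1)$ solve $b_\lambda(1+\kappa\av{\tau D_\lambda})=1$, where $D_\lambda(\tau)=(\lambda+b_\lambda\tau)^{-1}$. Set
\begin{equation}\label{eq:hK}
 h(\lambda)=\av{\omega D_\lambda},\qquad
 K(\lambda,\mu)=\frac{2\kappa\av{\tau^2D_\lambda D_\mu}}{1-\kappa b_\lambda b_\mu\av{\tau^2D_\lambda D_\mu}}.
\end{equation}
For a grid of distinct positive ridges, let $\bm h=(h(\lambda_j))_j$ and $\bK=(K(\lambda_i,\lambda_j))_{i,j}$. By Lemma A.5 of \citet{ZZ}, the denominator in \eqref{eq:hK} is positive, $\bK\succ0$, and
\begin{equation}\label{eq:Kalt}
 \tfrac12b_\lambda^2b_\mu^2K(\lambda,\mu)=\frac{\mu b_\lambda-\lambda b_\mu}{\mu-\lambda}-b_\lambda b_\mu\qquad(\lambda\ne\mu).
\end{equation}

\begin{proposition}[{\citealp[Theorems 3.1--3.2]{ZZ}}]\label{prop:ZZ}
Fix a grid and take $\kappa=c$. Under Assumption~\ref{ass:base}, the vector $(K(\lambda_j,\lambda_j)^{1/2}Z_T(\lambda_j))_j$ converges in law to $\cN(\bm0,\bK)$ if $\al=\bm0$ and the residuals are i.i.d.\ $\cN(\bm0,\Sig)$ with $\Sig\in\cO_N$. Under Assumption~\ref{ass:alt} the limit is $\cN(\bm h/d,\bK)$.
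\end{proposition}

Define the \emph{ridge information} at aspect ratio $\kappa$ by
\[
 \cI(\kappa)=2\kappa\sup_{\text{finite grids}}\bm h\tp\bK^{-1}\bm h .
\]
It is positive, bounded and nonincreasing (Proposition~\ref{prop:loss}). The noncentralities in our theorems are
\begin{equation}\label{eq:deltas}
 \delta_\cU^2=\frac1{2cd^2}\sum_{k=1}^M(u_k^2-u_{k-1}^2)\,\cI(c/u_k),\qquad
 \delta_*^2=\inf_\cU\delta_\cU^2=\frac1{cd^2}\int_0^1u\,\cI(c/u)\,du .
\end{equation}
The empty schedule gives $\delta_\emptyset^2=\cI(c)/(2cd^2)$.

\subsection{Combination across regimes}\label{sec:test}
Fix a schedule, and let $T$ be large enough that the design has full rank in every regime. Let the columns of $\mathbf V_k$ be an orthonormal basis of the time vectors in regime $k$ that are orthogonal to the $p$ factor series. Put
\[
 \bR_k=(\bm y_{t_{k-1}+1},\dots,\bm y_{t_k})\mathbf V_k,\qquad \bm m_k=\mathbf V_k\tp\bm1 .
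\]
Then $\bR_k$ is free of $\mathbf B$ and has mean $\al\bm m_k\tp$. For each $k$ choose a grid, evaluate $b_\lambda$, $\bm h$ and $\bK$ at $\kappa=c/u_k$, and define
\[
 \mathbf P_k=\sum_j\frac{(\bK^{-1}\bm h)_j}{b_{\lambda_j}^2}
 \Bigl(\frac1{t_k-kp}\sum_{l\le k}\bR_l\bR_l\tp+\lambda_j\I\Bigr)^{-1},\qquad
 w_k=\Bigl(\frac{u_k^2-u_{k-1}^2}{u_kd^2}\,\bm h\tp\bK^{-1}\bm h\Bigr)^{1/2},
\]
\[
 \Psi_k(\bm v)=\Bigl(\sum_{l<k}\bR_l\bm m_l+\bR_k\bm v\Bigr)\tp\mathbf P_k\Bigl(\sum_{l<k}\bR_l\bm m_l+\bR_k\bm v\Bigr).
\]
Given the data, let $p_k$ be the probability that $\Psi_k(\bm v)$ exceeds $\Psi_k(\bm m_k)$ when $\bm v$ is uniform on the sphere of radius $\|\bm m_k\|$, with ties broken at random. The regime-wise test rejects when
\[
 Z_T^\cU=\frac{\sum_kw_k\Phi^{-1}(1-p_k)}{(\sum_kw_k^2)^{1/2}}>z_{1-\eta}.
\]
Stage $k$ pools all returns up to $t_k$ but rotates only those of regime $k$. The coefficients depend on $H$ and $\omega$. Misspecifying them affects power but not size.

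\section{Asymptotic size and power envelopes}\label{sec:theory}
\subsection{Size of the ridge tests under a break}
\begin{theorem}[Threshold for the ridge statistics]\label{thm:size}
Let Assumption~\ref{ass:base} hold.
\begin{enumerate}[label=(\alph*)]
\item If $\sqrt Tr_T\to0$, the null limit in Proposition~\ref{prop:ZZ} holds along every sequence of Gaussian nulls satisfying \eqref{eq:small} with $r=r_T$.
\item If $\sqrt Tr_T\to\infty$ and $u\in(0,1)$, there are nulls in $\cP_T(\{u\},r_T)$, with a break of rank at most two, under which $Z_T(\lambda)\pto+\infty$ for every fixed $\lambda>0$.
\end{enumerate}
\end{theorem}
In case (b), every fixed-ridge test and every Cauchy combination over a fixed grid has size tending to one. The break used in the proof slightly lowers the risk of one portfolio, whose weights are weighted sums of the past residual returns.

\subsection{Breaks at known dates}
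\begin{theorem}[Power envelope for a schedule]\label{thm:known}
Let Assumptions~\ref{ass:base}--\ref{ass:alt} hold and fix $\cU$. Call $(\phi_T)$ valid if $\limsup_T\sup_{P\in\cP_T(\cU,r_T)}\E_P\phi_T\le\eta$.
\begin{enumerate}[label=(\alph*)]
\item If $\sqrt Tr_T\to\infty$, every valid sequence satisfies $\limsup_T\beta_T(\phi_T)\le\cE(\delta_\cU)$.
\item The statistic $Z_T^\cU$ is exactly $\cN(0,1)$ under every law in $\cP_T(\cU)$. For suitable grids depending on $T$, its test has power tending to $\cE(\delta_\cU)$.
\item If $\sqrt Tr_T\to0$, the largest limiting power of a valid sequence is $\cE(\delta_\emptyset)$.
\end{enumerate}
\end{theorem}
Formula \eqref{eq:deltas} has a simple reading. Evidence of alpha comes from products of returns at two different dates. A fraction $u_k^2-u_{k-1}^2$ of all pairs have their later date in regime $k$. With a constant covariance, every pair can be weighted by an estimate from the whole sample. With breaks, these pairs can only use returns up to $t_k$, and the aspect ratio worsens from $c$ to $c/u_k$.

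Part (a) covers all procedures, including those that first test for a break. The least favorable null in its proof keeps the eigenvalues fixed, and its law of returns is contiguous to a mixture of i.i.d.\ nulls.

\subsection{One break at an unknown date}
A test calibrated by a limiting null distribution is meant to be asymptotically similar: its rejection probability should tend to $\eta$ throughout the null. Let $\mathcal M_T(C_0)$ be the set of laws, Gaussian or not, with $\al=\bm0$, arbitrary $\mathbf B$, and
\[
 \E(\bm\varepsilon_t\mid\cF_{t-1})=\bm0,\qquad \sup_{\|\bm w\|=1}\E(|\bm w\tp\bm\varepsilon_t|^3\mid\cF_{t-1})\le C_0 .
\]

\begin{theorem}[Power envelope for an unknown date]\label{thm:unknown}
Let Assumptions~\ref{ass:base}--\ref{ass:alt} hold.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\sqrt Tr_T\to\infty$ and that
\begin{equation}\label{eq:similar}
 \sup_{P\in\cP_T(\{u\},r_T)}|\E_P\phi_T-\eta|\to0\qquad\text{for each fixed }u\in(0,1).
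\end{equation}
Then $\limsup_T\beta_T(\phi_T)\le\cE(\delta_*)$.
\item There are tests with $\beta_T(\phi_T)\to\cE(\delta_*)$ and $\sup_{P\in\mathcal M_T(C_0)}|\E_P\phi_T-\eta|\to0$ for every $C_0$. They satisfy \eqref{eq:similar} whenever $r_T$ is bounded.
\end{enumerate}
\end{theorem}
No null in \eqref{eq:similar} has more than one break, yet the bound is that of an arbitrarily fine schedule. The tests in (b) accumulate the out-of-sample alphas of a combination of ridge portfolios. Thus no in-sample test that is insensitive to one vanishing break is asymptotically more powerful than this backtest.

\section{Magnitude of the loss}\label{sec:loss}
\begin{proposition}[Strictness and worst case]\label{prop:loss}
Let $H$ and $\omega$ be as in Assumptions~\ref{ass:base}--\ref{ass:alt}.
\begin{enumerate}[label=(\alph*)]
\item $\av\omega^2/\av{\tau^2}\le\cI(\kappa)\le\av{\omega^2/\tau^2}$. If $\omega$ is proportional to $\tau^2$ on the support of $H$, then $\cI$ is constant. Otherwise $\cI$ is strictly decreasing, and $\delta_*<\delta_\cU<\delta_\emptyset$ for every nonempty $\cU$.
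\item If $0<u<\min(1,c)$, the infimum of $\delta_{\{u\}}^2/\delta_\emptyset^2$ over $(H,\omega)$ equals $1-u^2$.
\end{enumerate}
\end{proposition}
The exception in (a) is the allocation for which an infinite ridge is optimal, so that covariance weighting gains nothing. For the design of \citet{ZZ}, where $H$ is uniform on $[1,2]$ and $\omega(\tau)=1+\tau/2$, the loss is strict.

The infimum in (b) is approached when the pricing errors lie in a subspace of low variance. Consider a $5\%$ test with optimal power $0.90$ under a constant covariance. In this worst case, optimal power approaches $0.81$ if a break is allowed at $u=0.5$, and $0.36$ if it is allowed at $u=0.9$. If $c\ge1$, we may rescale $\omega$ and take $u$ near one. One vanishing break at a known date then lowers the envelope from arbitrarily near one to arbitrarily near $\eta$.

\section{Conclusion}\label{sec:conclusion}
In the Gaussian proportional regime, the full power of covariance-weighted alpha tests requires that feedback from returns to the covariance be at most of order $T^{-1/2}$. Beyond that scale, the cross-ridge covariance determines the attainable power through \eqref{eq:deltas}. Two cases remain open. One is the critical window $r_T\asymp T^{-1/2}$. The other is a single break of unknown date for tests that may be conservative. There, for bounded $r_T$ above the threshold, our results only place the optimal power between $\cE(\delta_*)$ and $\inf_u\cE(\delta_{\{u\}})$.

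\appendix
\section{Preliminaries for the power envelopes}
\subsection{Quadratic forms on spheres}
Let $\bm m=\bm m^-+\bm m^+\in\R^t$ be nonrandom, with $\bm m^-$ supported on the first $t-n$ coordinates and $\bm m^+$ on the last $n$. Suppose that $n/t$ has a positive limit and that $\|\bm m^\pm\|^2/t$ converge. Put
\[
 \Xi=\lim t^{-2}(\|\bm m\|^4-\|\bm m^-\|^4),\qquad
 \Upsilon_{\bA}(\bm v)=t^{-1/2}(2\bm m^-+\bm v)\tp\mathring\bA\bm v .
\]

\begin{lemma}[Spherical limits]\label{lem:sphere}
Let $\bA$ be a random symmetric $t\times t$ matrix whose law is invariant under orthogonal conjugation. Suppose that $\|\bA\|\op=O_p(1)$ and $t^{-1}\tr\mathring\bA^2\pto\sigma^2$, a constant.
\begin{enumerate}[label=(\alph*)]
\item For nonrandom unit vectors $\bm q$, $\sqrt t\,\bm q\tp\mathring\bA\bm q\dto\cN(0,2\sigma^2)$. These variables are uniformly sub-Gaussian if $\|\bA\|\op\le C$.
\item Let $\bm v$ be independent of everything else and uniform on the sphere of radius $\|\bm m^+\|$ in the last $n$ coordinates. The conditional law of $\Upsilon_{\bA}(\bm v)$ given the matrix converges in probability to $\cN(0,2\sigma^2\Xi)$. This remains true after adding to $\bA$ a symmetric matrix of bounded rank and norm $o_p(1)$.
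\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bm o$ be uniform on the unit sphere of $\R^n$. Let $\bm a$ and the symmetric matrix $\mathbf C$ be nonrandom with bounded norms. Write $\bm o=\bm z/\|\bm z\|$ with $\bm z$ standard normal, diagonalize $\mathbf C$, and expand the characteristic function of $\bm a\tp\bm z+n^{-1/2}\bm z\tp\mathring{\mathbf C}\bm z$. This shows that $\sqrt n(\bm a\tp\bm o+\bm o\tp\mathring{\mathbf C}\bm o)$ is asymptotically $\cN(0,\|\bm a\|^2+2n^{-1}\tr\mathring{\mathbf C}^2)$. It is sub-Gaussian by concentration on the sphere. Invariance allows $\bm q$ to be replaced by an independent uniform vector, which proves (a).

For (b), let $\bPi$ project on the last $n$ coordinates. Conjugate $\bA$ by an independent Haar element of $SO(t)$ and condition on the original matrix. Each entry of $\mathring\bA$ then has mean zero. Its second moment is $\tr\mathring\bA^2/\{(t-1)(t+2)\}$ off the diagonal and $2\tr\mathring\bA^2/\{t(t+2)\}$ on it. The three quantities
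\[
 t^{-1/2}\tr(\bPi\mathring\bA),\qquad n^{-1}\|\bPi\mathring\bA\bm m^-\|^2,\qquad n^{-1}\|\bPi\mathring\bA\bPi\|_{\mathrm F}^2
\]
are $O_p(1)$-Lipschitz functions of the Haar element in the Frobenius norm. Their conditional variances are therefore $O_p(1/t)$ \citep[Chapter 5]{Meckes}. Hence they converge to $0$, $\sigma^2\lim\|\bm m^-\|^2/t$ and $\sigma^2$. By the first paragraph, the limit law is centered normal with variance
\[
 \sigma^2\lim t^{-2}(4\|\bm m^-\|^2\|\bm m^+\|^2+2\|\bm m^+\|^4)=2\sigma^2\Xi .
\]
The stated perturbation changes none of the three limits.
\end{proof}

\subsection{Cross-ridge traces}
In the rest of this appendix, $\bY$ is $N\times t$ with i.i.d.\ $\cN(\bm0,\Sig)$ columns, $\Sig\in\cO_N$ and $N/t\to\kappa\in(0,\infty)$. Put $\bS=\bY\bY\tp/t$, $\bG=\bY\tp\bY/t$ and $\bQ_\lambda=(\bS+\lambda\I)^{-1}$. Let $(s_i,\bm\psi_i)$ be the eigenpairs of $\bS$, in decreasing order.

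We use the following known facts. The norm $\|\bS\|\op$ has bounded moments and is below a constant with probability tending to one. The spectral distribution of $\bG$ converges to a compactly supported law $F$ whose Stieltjes transform satisfies
\begin{equation}\label{eq:MP}
 z=-\frac1{\fm(z)}+\kappa\Bigl\langle\frac{\tau}{1+\tau\fm(z)}\Bigr\rangle,\qquad b_\lambda=\lambda\fm(-\lambda).
\end{equation}
The function $\fm$ extends continuously from the upper half-plane to $(0,\infty)$, where $F$ has density $\pi^{-1}\operatorname{Im}\fm$ \citep{SC}. For continuous $f$,
\begin{equation}\label{eq:one}
 t^{-1}\tr\{f(\Sig)\bQ_\lambda\}\pto\kappa\av{fD_\lambda};
\end{equation}
see \citet{LP} and \citet{RM}.

\begin{lemma}[Two resolvents]\label{lem:two}
Write $[f]=\kappa\av{fD_\lambda D_\mu}$. For continuous $f_1,f_2$,
\[
 \cT(f_1,f_2):=t^{-1}\tr\{f_1(\Sig)\bQ_\lambda f_2(\Sig)\bQ_\mu\}
 \pto[f_1f_2]+\frac{b_\lambda b_\mu[\tau f_1][\tau f_2]}{1-b_\lambda b_\mu[\tau^2]}.
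\]
In particular, $\cT(\tau,\tau)\pto K(\lambda,\mu)/2$.
\end{lemma}
\begin{proof}
Let $\bQ'_\lambda$ be the resolvent with one column $\bm y$ removed. Then $\bQ_\lambda=\bQ'_\lambda-\widehat b\,\bQ'_\lambda\bm y\bm y\tp\bQ'_\lambda/t$ and $\bQ_\lambda\bm y=\widehat b\,\bQ'_\lambda\bm y$, where $\widehat b=(1+\bm y\tp\bQ'_\lambda\bm y/t)^{-1}$. For bounded $\mathbf C$ independent of $\bm y$, $t^{-1}\{\bm y\tp\mathbf C\bm y-\tr(\Sig\mathbf C)\}\to0$ in every $L^r$. In particular $\widehat b\pto b_\lambda$. Expanding $\bS$ over its columns gives
\[
 t^{-1}\tr\{f_1(\Sig)\bS\bQ_\lambda f_2(\Sig)\bQ_\mu\}
 =b_\lambda\cT(\tau f_1,f_2)-b_\lambda b_\mu\kappa\av{\tau f_1D_\mu}\cT(\tau,f_2)+o_p(1).
\]
Since $\bS\bQ_\lambda=\I-\lambda\bQ_\lambda$, the left side is $\kappa\av{f_1f_2D_\mu}-\lambda\cT(f_1,f_2)+o_p(1)$. Replacing $f_1$ by $f_1D_\lambda$ yields
\[
 \cT(f_1,f_2)=[f_1f_2]+b_\lambda b_\mu[\tau f_1]\,\cT(\tau,f_2)+o_p(1).
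\]
Solve this equation for $f_1=\tau$ and substitute back.
\end{proof}

\subsection{The efficient spectral function}
Put $g(\tau)=\omega(\tau)/\tau^2$, $\bA=\bY\tp g(\Sig)\bY/t$ and $\rho_\lambda(x)=x/(x+\lambda)$. Wherever $\operatorname{Im}\fm(z)>0$, define
\[
 \bar g(z)=\frac{\av{\tau g\,|1+\tau\fm(z)|^{-2}}}{\av{\tau\,|1+\tau\fm(z)|^{-2}}}\in[0,\max g].
\]
Let $\zeta(x)=x\bar g(x)$ on the open set $\{x>0:\operatorname{Im}\fm(x)>0\}$, and $\zeta=0$ elsewhere. Then $\zeta$ is bounded and $F$-almost everywhere continuous. In the basis of right singular vectors of $\bY$, the entries of $\bA$ are $A_{ij}=\sqrt{s_is_j}\,\bm\psi_i\tp g(\Sig)\bm\psi_j$. Both $\bA$ and $\zeta(\bG)$ vanish on the kernel of $\bG$.

\begin{lemma}[Near-diagonal entries]\label{lem:QE}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $t^{-1}\tr\bA\pto\int\zeta\,dF$ and $t^{-1}\tr\{\bA\zeta(\bG)\}\pto\int\zeta^2dF$.
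\item For any $e_t\downarrow0$, $\;t^{-1}\sum_{|s_i-s_j|\le e_t}\{A_{ij}-\zeta(s_i)1_{i=j}\}^2\pto0$.
\item $\Cov_F(\zeta,\rho_\lambda)=\kappa b_\lambda^2h(\lambda)$, $\;\Cov_F(\rho_\lambda,\rho_\mu)=b_\lambda^2b_\mu^2K(\lambda,\mu)/2$, and $\Var_F(\zeta)=\kappa\cI(\kappa)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:one}, the measure $t^{-1}\sum_i\bm\psi_i\tp g(\Sig)\bm\psi_i\,\delta_{s_i}$ converges weakly in probability. Its limit has Stieltjes transform $-\kappa z^{-1}\av{g/(1+\tau\fm(z))}$. On $(0,\infty)$ the limit is dominated by a multiple of $F$, and it equals $F$ when $g=1$. Taking imaginary parts at real points with $\operatorname{Im}\fm>0$ shows that its density with respect to $F$ is $\bar g$. Thus $t^{-1}\sum_iA_{ii}\delta_{s_i}$ converges to $\zeta\,dF$, which proves (a).

(b) By Lemma~\ref{lem:two} and the Stone--Weierstrass theorem, the measure $t^{-1}\sum_{i,j}\{\bm\psi_i\tp f(\Sig)\bm\psi_j\}^2\delta_{(s_i,s_j)}$ converges weakly in probability to a compactly supported measure $\mathsf M_f$. Put
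\[
 \cT_f(z,z')=\int\frac{d\mathsf M_f(s,s')}{(s-z)(s'-z')}.
\]
Extend $[f]$ analytically by replacing $D_\lambda$ with $-\{z(1+\tau\fm(z))\}^{-1}$, and $D_\mu$ with the same expression at $z'$. Lemma~\ref{lem:two} gives $[\tau]^2(\cT_g-[g^2])=[\tau g]^2(\cT_1-[1])$ for negative $z,z'$, and hence for all $z,z'\notin[0,\infty)$.

Take $z=x+\ii e$ with $e>0$, and $z'=\bar z$. Then $[\tau g]/[\tau]=\bar g(z)$. The imaginary part of \eqref{eq:MP} gives $\kappa\av{|\tau\fm/(1+\tau\fm)|^2}<1$, so $[1]\le2(\kappa+1)/|z|^2$. Therefore
\begin{equation}\label{eq:rankone}
 \cT_g(z,\bar z)=\bar g(z)^2\,\cT_1(z,\bar z)+O(|z|^{-2}).
\end{equation}
Let $\chi$ be continuous with compact support in $(0,\infty)$. The kernel
\[
 \frac e\pi\int\frac{\chi(x)\,dx}{(s-x-\ii e)(s'-x+\ii e)}
\]
is bounded by $\max|\chi|$, by the Cauchy--Schwarz inequality, and tends to $\chi(s)1_{s=s'}$ as $e\downarrow0$. Also, $(e/\pi)\cT_1(z,\bar z)$ tends locally uniformly on $(0,\infty)$ to the density of $F$. Multiply \eqref{eq:rankone} by $e\chi(x)/\pi$, integrate, and let $e\downarrow0$. This gives $\int_{s=s'}\chi\,d\mathsf M_g=\int\chi\bar g^2dF$, and so $\int_{s=s'}ss'\,d\mathsf M_g=\int\zeta^2dF$.

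The portmanteau theorem, applied to closed strips around the diagonal, now gives
\[
 t^{-1}\sum_{|s_i-s_j|\le e_t}A_{ij}^2\le\int\zeta^2dF+o_p(1).
\]
Expand the square in (b), and use (a) and $t^{-1}\tr\zeta(\bG)^2\pto\int\zeta^2dF$.

(c) We have $\int\rho_\lambda dF=1-b_\lambda$ and $\int\zeta\,dF=\kappa\av{\tau g}$. Since $\bS\rho_\lambda(\bS)=\bS-\lambda(\I-\lambda\bQ_\lambda)$, \eqref{eq:one} gives $\int\zeta\rho_\lambda dF=\kappa\av{\tau g(1-\lambda b_\lambda D_\lambda)}$. The first covariance is therefore $\kappa b_\lambda\av{\tau g(1-\lambda D_\lambda)}=\kappa b_\lambda^2\av{\omega D_\lambda}$. The second follows from partial fractions and \eqref{eq:Kalt}, and by continuity when $\lambda=\mu$. The constants and the $\rho_\lambda$ span a dense subspace of $L^2(F)$. Projecting $\zeta$ on finite grids gives $\Var_F(\zeta)=\sup2\kappa^2\bm h\tp\bK^{-1}\bm h$.
\end{proof}

\section{Proofs of the power bounds}
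\subsection{The likelihood ratio with unknown eigenvectors}
Under the reference law $\PP_0$, the matrix $\Sig$ has the rotation-invariant law on $\cO_N$, and the returns are i.i.d.\ $\cN(\bm0,\Sig)$ given $\Sig$. In this subsection and the next, $\bY$ holds the first $t=\lfloor uT\rfloor$ returns for a fixed $u\in(0,1]$, and $\kappa=c/u$. The posterior $\pi$ of $\Sig$ given $\bY$ has density proportional to $\exp\{-t\tr(\Sig^{-1}\bS)/2\}$.

Let $\bm m\in\R^t$ be nonrandom with $\epsilon_T\sqrt t\,\|\bm m\|^2\to\vartheta\in(0,\infty)$. Let $\ell=\ell(\Sig)$ be the likelihood ratio, given $\Sig$, for adding the mean $\al\bm m\tp$ with $\al$ as in Assumption~\ref{ass:alt}. Only the law of $\bY\bm m/\|\bm m\|$ changes. With $\gamma=\epsilon_T\|\bm m\|^2=O(T^{-1/2})$ and $g_\gamma=\omega/\{\tau(\tau+\gamma\omega)\}$,
\begin{equation}\label{eq:LR}
 \log\ell=\frac{\epsilon_T}2\bm m\tp\bY\tp g_\gamma(\Sig)\bY\bm m-\frac12\log\det\{\I+\gamma\,\omega(\Sig)\Sig^{-1}\}.
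\end{equation}
Gaussian integration gives $\E_0\ell^r=\exp\{O(N\gamma^2)\}=O(1)$ for each fixed $r$. Moreover $\tr\bA=\tr\{\Sig g(\Sig)\}+O_p(1)$ and $t^{-1}\tr\mathring\bA^2\pto\kappa\av{\tau^2g^2}$. A second-order expansion in $\gamma$ yields
\begin{equation}\label{eq:LAN}
 \log\ell=\frac{\epsilon_Tt}2\bm m\tp\mathring\bA\bm m-\frac{\vartheta^2}4\kappa\av{\tau^2g^2}+o_p(1).
\end{equation}
With $\widetilde\bA=\zeta(\bG)$, define the observable counterpart of $\ell$ by
\[
 \log\widetilde\ell=\frac{\epsilon_Tt}2\bm m\tp\mathring{\widetilde\bA}\bm m-\frac{\vartheta^2}4\kappa\cI(\kappa).
\]

We next find a product structure inside $\pi$. Let $a=a_T\to\infty$ with $a=o(T)$. Group the positive eigenvalues of $\bS$ in consecutive pairs, and call pair $i$ \emph{active} if $s_{2i-1}-s_{2i}\le a/t$. At most $1+2t\|\bS\|\op/a=o_p(T)$ positive eigenvalues lie outside the active pairs.

Let $\bO_{\bm\theta}$ rotate each active plane $\operatorname{span}(\bm\psi_{2i-1},\bm\psi_{2i})$ by an angle $\theta_i$, and fix the orthogonal complement of these planes. Draw independent uniform angles and set $\Sig^\circ=\bO_{\bm\theta}\tp\Sig\bO_{\bm\theta}$. The map $(\Sig,\bm\theta)\mapsto(\Sig^\circ,\bm\theta)$ preserves the product of the invariant measures. Given $(\bY,\Sig^\circ)$, the density of $\bm\theta$ is therefore proportional to
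\[
 \exp\bigl[-t\tr\{(\Sig^\circ)^{-1}\bO_{\bm\theta}\tp\bS\bO_{\bm\theta}\}/2\bigr].
\]
The matrix $\bO_{\bm\theta}\tp\bS\bO_{\bm\theta}$ is block diagonal, so the angles are conditionally \emph{independent}. Their densities $\nu_i$, relative to the uniform law, are invariant under a half turn. The definition of an active pair gives $\nu_i\ge\exp(-a/\underline\tau)$.

Put $L=\E_0(\ell\mid\bY)$ and $X_0=\E_0(\ell\mid\bY,\Sig^\circ)$.

\begin{lemma}[Averaging over the angles suffices]\label{lem:avg}
Under $\PP_0$, $X_0-\widetilde\ell\to0$ and $L-\widetilde\ell\to0$ in $L^2$. Consequently $1/L=O_p(1)$ and $\log L=\log\widetilde\ell+o_p(1)$.
\end{lemma}
\begin{proof}
Given $(\bY,\Sig^\circ)$, draw an independent copy $\bm\theta'$ of the angles. Let $\Sig'$, $\bA'$ and $\ell'$ be the corresponding objects. Then $(\bY,\Sig')$ has the law of $(\bY,\Sig)$, and
\begin{equation}\label{eq:second}
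 \E_0(X_0-\widetilde\ell)^2=\E_0\ell\ell'-2\E_0\ell\widetilde\ell+\E_0\widetilde\ell^{\,2}.
\end{equation}
We claim that $t^{-1}\tr(\bA\bA')\pto\int\zeta^2dF$. Split $\sum_{i,j}A_{ij}A'_{ij}$ into three parts.

First, rows and columns outside the active pairs contribute $o_p(T)$, since each contributes at most $\|\bA\|\op\|\bA'\|\op$.

Second, consider the $2\times2$ blocks joining two different active pairs. Adding independent random half turns to $\bm\theta'$ preserves the joint law and multiplies each such block of $\bA'$ by a product of two random signs. Over these signs, the sum has mean zero and variance at most $C\|\bA'\|\op^2\|\bA\|_{\mathrm F}^2=O_p(T)$.

Third, apply Lemma~\ref{lem:QE}(b) with $e_t=a/t$ to both $\bA$ and $\bA'$. The active diagonal blocks contribute $\tr\widetilde\bA^2+o_p(T)$. This proves the claim.

The matrix $\Sig'$ is generated from $(\bS,\Sig)$ and independent randomness. Hence the law of $(\bA,\bA',\widetilde\bA)$ is invariant under simultaneous orthogonal conjugation. Apply Lemma~\ref{lem:sphere}(a) to linear combinations of these matrices, and use \eqref{eq:LAN}, the claim and Lemma~\ref{lem:QE}(a,c). The vector $(\log\ell,\log\ell',\log\widetilde\ell)$ has a normal limit in which each mean is minus half the variance. The three covariances and the last variance all equal $\vartheta^2\kappa\cI(\kappa)/2$.

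All moments of $\ell$, $\ell'$ and $\widetilde\ell$ are bounded, the last because $\zeta$ is bounded. So the three expectations in \eqref{eq:second} have the same limit. Conditioning on $\bY$ gives the statement for $L$. The final assertions follow because $\log\widetilde\ell$ is tight.
\end{proof}

\subsection{Transport of the posterior}
Let $\pi^\ell$ be the law with density $\ell/L$ relative to $\pi$.

\begin{lemma}[Small rotations reproduce the tilt]\label{lem:transport}
If $\sqrt Tr_T\to\infty$, there is a coupling $(\Sig,\Sig^\dagger)$ of $\pi$ and $\pi^\ell$, measurable in $\bY$, such that
\[
 \PP\bigl(\|\Sig-\Sig^\dagger\|\op>r_T\mid\bY\bigr)\to0\quad\text{in $\PP_0$-probability}.
\]
\end{lemma}
\begin{proof}
Let $a\to\infty$ so slowly that $a=o(T)$ and $a^2\exp(a/\underline\tau)=o(\sqrt Tr_T)$. Regard $\pi$ and $\pi^\ell$ as laws of $(\Sig^\circ,\bm\theta)$ given $\bY$. Put
\[
 \mathcal G_i=\sigma(\bY,\Sig^\circ,\theta_1,\dots,\theta_i),\qquad X_i=\E_0(\ell\mid\mathcal G_i),\qquad
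 \Delta_i^2=\E_0\{(X_i-X_{i-1})^2\mid\mathcal G_{i-1}\}.
\]
Inactive pairs have zero increments. Under $\pi^\ell$, the law of $\Sig^\circ$ is reweighted by $X_0/L$, and $\theta_i$ has conditional density $\nu_iX_i/X_{i-1}$.

\emph{Step 1: each angle has small influence.}
Resample $\theta_i$ from $\nu_i$ and call the resulting likelihood ratio $\ell^{(i)}$. The matrix $g_\gamma(\Sig)$ changes by a matrix $\mathbf C$ of rank at most four and bounded norm. By \eqref{eq:LR},
\[
 \log\ell^{(i)}-\log\ell=\tfrac12\gamma\,\bm q\tp\bY\tp\mathbf C\bY\bm q,\qquad \bm q=\bm m/\|\bm m\|.
\]
The matrix $\mathbf C$ depends on $\bY$ only through $\bS$, so $\bm q$ may be replaced by an independent uniform unit vector. The matrix $\bY\tp\mathbf C\bY$ has rank at most four and norm at most $Ct\|\bS\|\op$. Hence the quadratic form is bounded in $L^8$.

Now $|\ell-\ell^{(i)}|\le(\ell+\ell^{(i)})|\log\ell-\log\ell^{(i)}|$. Independence of the angles gives $X_i-X_{i-1}=\E_0(\ell-\ell^{(i)}\mid\mathcal G_i)$. By the Jensen and Cauchy--Schwarz inequalities,
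\begin{equation}\label{eq:influence}
 \max_i\E_0\Delta_i^4\le CT^{-2}.
\end{equation}

\emph{Step 2: removal of exceptional steps.}
Let $B_i=\{X_{i-1}\ge1/a,\ \Delta_i>a/\sqrt T\}\in\mathcal G_{i-1}$. Define $\check\pi$ like $\pi^\ell$, except that $\theta_i$ is drawn from $\nu_i$ on $B_i$. Use the chain rule for relative entropy, and bound each term by the chi-square divergence. By \eqref{eq:influence},
\[
 \mathrm{KL}(\pi^\ell\,\|\,\check\pi)\le\frac1L\sum_i\E_0\Bigl(1_{B_i}\frac{\Delta_i^2}{X_{i-1}}\Bigm|\bY\Bigr)
 \le\frac{T}{aL}\sum_i\E_0(\Delta_i^4\mid\bY)=O_p(1/a).
\]
Define $\widehat\pi$ like $\check\pi$, except that $\Sig^\circ$ has its law under $\pi$. The total variation distance between $\widehat\pi$ and $\check\pi$ is at most $\E_0(|X_0-L|\mid\bY)/L$, which is $o_p(1)$ by Lemma~\ref{lem:avg}. By Pinsker's inequality, $\widehat\pi$ is within $o_p(1)$ of $\pi^\ell$ in total variation.

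Optional stopping gives $\pi^\ell(\min_iX_i<1/a)\le1/(aL)$. So this event also has probability $o_p(1)$ under $\widehat\pi$.

\emph{Step 3: quantile coupling.}
Couple $\pi$ and $\widehat\pi$ by using the same $\Sig^\circ$, and by generating successive angles from the same uniform variables through their conditional quantile functions. Suppose that $\min_iX_i\ge1/a$ along the $\widehat\pi$ path. On $B_i$ the two conditional distribution functions agree. Off $B_i$ they differ by at most $\Delta_i/X_{i-1}\le a^2/\sqrt T$. The lower bound on $\nu_i$ then shows that corresponding angles differ by at most $Ca^2\exp(a/\underline\tau)/\sqrt T$.

The active planes are mutually orthogonal. The two covariance matrices therefore differ in spectral norm by at most $2\overline\tau$ times the largest difference of angles, which is $o(r_T)$. Compose this coupling with a maximal coupling of $\widehat\pi$ and $\pi^\ell$.
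\end{proof}

\subsection{The least favorable null}
\begin{proof}[Proof of Theorem~\ref{thm:known}(a)]
\emph{Step 1: the alternative.}
Let $m_s$ be the first coordinate of $\mathbf D^{-1}\bm x_s/d$. Then $m_s=1-\bm b\tp\bm f_s$ for a fixed vector $\bm b$, and $T^{-1}\sum_{s\le uT}m_s^2\to u/d$. Let $\mathbb Q$ be the law of the returns when $\Sig$ has the invariant law, $\al$ follows Assumption~\ref{ass:alt}, and $\mathbf B=-\al\bm b\tp$. Then $\bm y_s=m_s\al+\bm\varepsilon_s$ and $\beta_T(\phi_T)\le\E_{\mathbb Q}\phi_T$.

Let $\bY_k$ hold the first $t_k$ returns. Let $\ell_k$ be the ratio \eqref{eq:LR} for $\bY_k$ and $(m_s)_{s\le t_k}$, with $\ell_0=1$. Put
\[
 L_k=\E_0(\ell_k\mid\bY_k),\qquad L_k^-=\E_0(\ell_{k-1}\mid\bY_k),
\]
so that $d\mathbb Q/d\PP_0=L_M$. Let $\pi_k$ be the $\PP_0$-posterior given $\bY_k$. Let $\pi_k^+$ and $\pi_k^-$ have densities $\ell_k/L_k$ and $\ell_{k-1}/L_k^-$ relative to $\pi_k$.

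For $k\ge2$, $\ell_{k-1}$ is also the ratio \eqref{eq:LR} for $\bY_k$, with the vector $(m_s)_{s\le t_{k-1}}$ padded by zeros. For $k=1$ we have $\pi_1^-=\pi_1$. Lemma~\ref{lem:transport} therefore couples $\pi_k$ with each of $\pi_k^\pm$. Gluing the two couplings gives a coupling of $\pi_k^-$ and $\pi_k^+$ whose displacement exceeds $r_T/M$ with conditional probability $o_p(1)$ under $\PP_0$.

\emph{Step 2: the null.}
Take $\mathbf B=\bm0$ and draw the first covariance from the invariant law. Generate each regime as i.i.d.\ centered Gaussian returns with the current covariance. At date $t_k$, $k<M$, move the covariance by the transition kernel of the coupling from $\pi_k^-$ to $\pi_k^+$. Call this law $\PP_*$.

Suppose that the covariance of regime $k$ has conditional law $\pi_{k-1}^+$ given $\bY_{k-1}$. This holds for $k=1$, with $\pi_0^+$ the invariant law. By Bayes' rule its conditional law given $\bY_k$ is $\pi_k^-$, and the move changes this law to $\pi_k^+$. The supposition thus holds for all $k$. It follows that the density of regime $k$ given $\bY_{k-1}$, relative to its $\PP_0$ counterpart, is $L_k^-/L_{k-1}$. For the laws of the returns,
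\begin{equation}\label{eq:product}
 \frac{d\mathbb Q}{d\PP_*}=\prod_{k=1}^M\frac{L_k}{L_k^-}.
\end{equation}

For an event $B$ determined by $\bY_k$, the Cauchy--Schwarz inequality gives
\[
 \PP_*(B\mid\bY_{k-1})\le\PP_0(B\mid\bY_{k-1})^{1/2}\,\frac{\E_0(\ell_{k-1}^2\mid\bY_{k-1})^{1/2}}{L_{k-1}}.
\]
The last factor is $O_p(1)$ under $\PP_0$. By induction on $k$, the law of the returns under $\PP_*$ is contiguous to their law under $\PP_0$.

Hence, with $\PP_*$-probability tending to one, no move exceeds $r_T/M$. Cancelling all larger moves changes the law by $o(1)$ in total variation. The modified law is a mixture, over the first covariance, of members of $\cP_T(\cU,r_T)$. Every valid sequence therefore has $\limsup_T\E_*\phi_T\le\eta$.

\emph{Step 3: the limiting likelihood ratio.}
Fix $k$ and put $t=t_k$ and $\kappa=c/u_k$. Split $(m_s)_{s\le t}$ at $t_{k-1}$ into $\bm m^-+\bm m^+$. Then
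\begin{equation}\label{eq:scales}
 \epsilon_Tt^{3/2}\to\frac{u_k^{3/2}}c,\qquad \Xi=\frac{u_k^2-u_{k-1}^2}{u_k^2d^2}.
\end{equation}
By Lemma~\ref{lem:avg} and contiguity, $\log(L_k/L_k^-)=U_k-\sigma_k^2/2+o_p(1)$ under $\PP_*$, where
\[
 U_k=\frac{\epsilon_Tt^{3/2}}2\Upsilon_{\zeta(\bG)}(\bm m^+),\qquad
 \sigma_k^2=\frac{u_k^3}{2c^2}\kappa\cI(\kappa)\,\Xi=\frac{(u_k^2-u_{k-1}^2)\,\cI(c/u_k)}{2cd^2}.
\]
Given $\bY_{k-1}$, the $\PP_*$-law of the returns in regime $k$ is invariant under right multiplication by orthogonal matrices. In computing $\E_*(e^{\ii xU_k}\mid\bY_{k-1})$, we may therefore replace $\bm m^+$ by a uniform vector of the same length. Lemma~\ref{lem:sphere}(b) applies under $\PP_0$, and contiguity transfers its conclusion to $\PP_*$. So this conditional characteristic function tends to $\exp(-x^2\sigma_k^2/2)$ in $L^1(\PP_*)$.

Successive conditioning and \eqref{eq:product} give
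\[
 \log\frac{d\mathbb Q}{d\PP_*}\dto\cN(-\delta_\cU^2/2,\ \delta_\cU^2)\quad\text{under }\PP_*.
\]
By the Neyman--Pearson lemma and Le Cam's third lemma,
\begin{equation}\label{eq:NP}
 \limsup_T\E_*\phi_T\le\eta\quad\Longrightarrow\quad\limsup_T\beta_T(\phi_T)\le\cE(\delta_\cU).
\end{equation}
Together with Step 2, this proves the bound.
\end{proof}

\subsection{From one break to many}
\begin{proof}[Proof of Theorem~\ref{thm:unknown}(a)]
Fix any schedule $\cU$ and keep the preceding notation. For $1\le k<M$, let $V_k(\bY_k,\Sig)$ be the conditional rejection probability when all returns after $t_k$ are i.i.d.\ $\cN(\bm0,\Sig)$. Put
\[
 \Gamma_k^\pm=\int V_k\,d\pi_k^\pm-\int V_k\,d\pi_k\in[-1,1].
\]

Consider the following process. Run $\PP_0$ up to $t_k$. If $\Gamma_k^+>0$, move the covariance by the coupling from $\pi_k$ to $\pi_k^+$ in Lemma~\ref{lem:transport}, cancelling a move larger than $r_T$. Make no other change. This process and $\PP_0$ are both mixtures of members of $\cP_T(\{u_k\},r_T)$. Their rejection probabilities differ by $\E_0\max(\Gamma_k^+,0)+o(1)$, which must tend to zero by \eqref{eq:similar}.

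The same argument applies on $\{\Gamma_k^+<0\}$, and to $\Gamma_k^-$. Hence $\E_0|\Gamma_k^\pm|\to0$. By contiguity, $\E_*|\Gamma_k^\pm|\to0$.

Let $\PP_{(k)}$ be the process $\PP_*$ with only its first $k$ moves. Then $\PP_{(0)}=\PP_0$ and $\PP_{(M-1)}=\PP_*$. Under both $\PP_{(k)}$ and $\PP_{(k-1)}$, the matrix $\bY_k$ has its $\PP_*$-law. The covariance after $t_k$ has conditional law $\pi_k^+$ under the first and $\pi_k^-$ under the second. Telescoping gives
\[
 \E_*\phi_T-\E_0\phi_T=\sum_{k=1}^{M-1}\E_*(\Gamma_k^+-\Gamma_k^-)\to0 .
\]
Thus $\E_*\phi_T\to\eta$. Apply \eqref{eq:NP} and take the infimum over $\cU$.
\end{proof}

\section{Size proofs and attaining tests}
For all tests in this appendix, the power does not depend on $\mathbf B$ or on the choice of $\Sig\in\cO_N$.

\subsection{The full-sample ridge statistics}
Let $\bE=T^{-1/2}(\bm\varepsilon_1,\dots,\bm\varepsilon_T)$. Let $\mathbf M$ be the residual projection of the regression, and $\bm q$ the unit vector proportional to its intercept weights. Under the null,
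\begin{equation}\label{eq:Wform}
 W_T(\lambda)=\bm q\tp\bE\tp(\bE\mathbf M\bE\tp+\lambda\I)^{-1}\bE\bm q,\qquad \mathbf M\bm q=\bm0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
(a) The vectors $\bm z_t=\Sig_t^{-1/2}\bm\varepsilon_t$ are i.i.d.\ standard normal. Let $\bE^0$ have columns $T^{-1/2}\Sig_1^{1/2}\bm z_t$. We have $\|\Sig_t^{1/2}-\Sig_1^{1/2}\|\op\le r_T/\sqrt{\underline\tau}$. For fixed unit vectors $\bm v$ and $\bm v'$, the variable $\bm v\tp(\bE-\bE^0)\bm v'$ is a sum of conditionally Gaussian martingale differences with total conditional variance at most $Cr_T^2/T$. A union bound over $1/4$-nets gives $\|\bE-\bE^0\|\op=O_p(r_T)$.

On bounded sets, $W_T$, $\widehat\xi_T$ and $\widehat\Delta_T$ are Lipschitz functions of $\bE$ in spectral norm, with constants free of $T$. At $\bE^0$, the estimate $\widehat\Delta_T$ converges to $K(\lambda,\lambda)>0$. So $Z_T(\lambda)$ changes by $O_p(\sqrt Tr_T)=o_p(1)$.

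(b) Start from i.i.d.\ $\cN(\bm0,\Sig)$ residuals. Let $\bPi$ project on the dates after $\lfloor uT\rfloor$, and put $\bm a=\bE(\I-\bPi)\bm q$. This vector is known at the break date, and $\|\bm a\|\le C$ with probability tending to one. On that event, multiply all later residuals by $\I-\gamma\bm a\bm a\tp$, where $\gamma\to0$, $\gamma=o(r_T)$ and $\sqrt T\gamma\to\infty$. For large $T$ the new law lies in $\cP_T(\{u\},r_T)$, and the covariance changes by a matrix of rank at most two.

The matrix $\bE$ becomes $\bE-\gamma\bm a\bm a\tp\bE\bPi$. Write $\bm e=\bE\bm q$ and $\bQ=\bQ_T(\lambda)$, both computed before the change. By \eqref{eq:Wform}, $W_T$ increases by
\begin{equation}\label{eq:increase}
 2\gamma\,(\bm e\tp\bQ\bm a)\,\bigl(\bm a\tp\bE\bPi\mathbf M\bE\tp\bQ\bm e-\bm a\tp\bE\bPi\bm q\bigr)+O_p(\gamma^2).
\end{equation}
Independence of the two regimes gives $\bm a\tp\bE\bPi\bm q\pto0$.

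Write $\bE=\bm e\bm q\tp+\bE_\perp$. The vector $\bm e\sim\cN(\bm0,\Sig/T)$ is independent of $\bE_\perp$, and $\bQ$ is a function of $\bE_\perp$. Assumption~\ref{ass:base}(iii) gives $\bm q\tp(\I-\bPi)\bm q\to u$. Linear forms in $\bm e$ with bounded independent coefficients vanish in the limit, and quadratic forms concentrate at their means. Hence $\bm e\tp\bQ\bm a\pto uc\av{\tau D_\lambda}$. After discarding terms of bounded rank inside the trace,
\begin{align*}
 \bm a\tp\bE\bPi\mathbf M\bE\tp\bQ\bm e
 &=\frac uT\tr\{\Sig\bE\bPi\bE\tp(\bE\bE\tp+\lambda\I)^{-1}\}+o_p(1)\\
 &\pto u(1-u)\,cb_\lambda\av{\tau^2D_\lambda}.
\end{align*}
The last step removes one column at a time, as in Lemma~\ref{lem:two}.

So \eqref{eq:increase}, divided by $\gamma$, has a positive limit. The matrix $\bS_T$ changes by rank at most two, so $\widehat\xi_T$ and $\widehat\Delta_T$ change by $O_p(1/T)$. Since $\sqrt T\gamma\to\infty$, we get $Z_T(\lambda)\pto+\infty$.
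\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}(c)]
For the empty schedule $\PP_*=\PP_0$, so \eqref{eq:NP} gives the upper bound. Apply the coefficients $\bK^{-1}\bm h$ to the vector in Proposition~\ref{prop:ZZ} and standardize. The resulting test is valid by Theorem~\ref{thm:size}(a), and its squared noncentrality is $\bm h\tp\bK^{-1}\bm h/d^2$. Take grids approaching the supremum, and pass along them sufficiently slowly in $T$.
\end{proof}

\subsection{The regime-wise test}
\begin{proof}[Proof of Theorem~\ref{thm:known}(b)]
\emph{Size.}
Under a law in $\cP_T(\cU)$, the columns of $\bR_k$ are i.i.d.\ centered Gaussian given $\cF_{t_{k-1}}$. So $\bR_k$ has the same conditional law as $\bR_k\bO$, for an independent Haar matrix $\bO$. This substitution leaves $\mathbf P_k$ and the reference distribution unchanged. It turns the observed value into $\Psi_k(\bO\bm m_k)$, which is a draw from the reference distribution. Thus $p_k$ is uniform given the past, and the $p_k$ are independent.

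\emph{Power.}
Fix the grids and fix $k$. Put $\bR=(\bR_1,\dots,\bR_k)$, $t=t_k-kp$, $\kappa=c/u_k$ and $\bG=\bR\tp\bR/t$. Stack $\bm m_1,\dots,\bm m_k$ into $\bm m=\bm m^-+\bm m^+$, where $\bm m^+$ is the last block. Then \eqref{eq:scales} holds, and $\bR=\bR^0+\al\bm m\tp$ under the alternative. A superscript $0$ marks quantities computed from the noise alone. Let
\[
 \rho=\sum_j(\bK^{-1}\bm h)_j\,b_{\lambda_j}^{-2}\rho_{\lambda_j},\qquad \cJ=\bm h\tp\bK^{-1}\bm h .
\]
Lemma~\ref{lem:QE}(c) gives $\Var_F(\rho)=\cJ/2$. On the sphere, $\Psi_k(\bm v)$ equals $t^{3/2}\Upsilon_{\rho(\bG)}(\bm v)$ plus a term free of $\bm v$.

Put $\bm q=\bm m/\|\bm m\|$, $\bm a=\|\bm m\|\al/\sqrt t$ and $\bm z=(\bR^0)\tp\bm a/\sqrt t$. Then
\[
 \bG-\bG^0=\bm z\bm q\tp+\bm q\bm z\tp+\|\bm a\|^2\bm q\bm q\tp,\qquad \|\bm a\|+\|\bm z\|=O_p(T^{-1/4}).
\]
So $\rho(\bG)-\rho(\bG^0)$ has bounded rank and norm $o_p(1)$. By Lemma~\ref{lem:sphere}(b), the reference law of $\Upsilon$ tends to $\cN(0,\cJ\Xi)$, both for the data and for the noise alone.

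Let $\mathbf C=(\bG^0+\lambda\I)^{-1}$, and let $\bm q_1,\bm q_2$ be nonrandom unit vectors. Since $\al$ is independent of the noise and has covariance of order $T^{-3/2}$, we have $\bm q_i\tp\mathbf C\bm z=O_p(T^{-3/4})$. Expand the resolvent in $\rho_\lambda(\bG)=\I-\lambda(\bG+\lambda\I)^{-1}$ to second order:
\[
 \bm q_1\tp\{\rho_\lambda(\bG)-\rho_\lambda(\bG^0)\}\bm q_2
 =\lambda(\bm q_1\tp\mathbf C\bm q)(\bm q\tp\mathbf C\bm q_2)(\|\bm a\|^2-\bm z\tp\mathbf C\bm z)+O_p(T^{-3/4}).
\]
Invariance gives $\lambda\bm q_i\tp\mathbf C\bm q=b_\lambda\bm q_i\tp\bm q+o_p(1)$. By \eqref{eq:one},
\[
 \|\bm a\|^2-\bm z\tp\mathbf C\bm z=\lambda\,\bm a\tp\{\bR^0(\bR^0)\tp/t+\lambda\I\}^{-1}\bm a
 =\lambda\epsilon_T\|\bm m\|^2\{\kappa h(\lambda)+o_p(1)\}.
\]
Summing over the grid and using \eqref{eq:scales},
\[
 \Upsilon_{\rho(\bG)}(\bm m^+)-\Upsilon_{\rho(\bG^0)}(\bm m^+)\pto\frac{u_k^{3/2}}c\,\kappa\cJ\Xi=u_k^{1/2}\cJ\Xi .
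\]
Dividing by $(\cJ\Xi)^{1/2}$ shows that $\Phi^{-1}(1-p_k)=\Phi^{-1}(1-p_k^0)+w_k+o_p(1)$. The $p_k^0$ are independent and uniform, so $Z_T^\cU\dto\cN\{(\sum_kw_k^2)^{1/2},1\}$. The supremum of $\sum_kw_k^2$ over grids is $\delta_\cU^2$. Let the grids approach it sufficiently slowly in $T$.
\end{proof}

\subsection{The backtest}
\begin{proof}[Proof of Theorem~\ref{thm:unknown}(b)]
\emph{Construction.}
Take $u_k=k/M$. For $1\le k<M$, choose a grid for which $\cJ_k=\bm h\tp\bK^{-1}\bm h$, evaluated at $\kappa=c/u_k$, is within $1/M$ of its supremum. The $\cJ_k$ are uniformly bounded, and
\[
 \delta_M^2:=\frac2{Md^2}\sum_k\cJ_k\to\delta_*^2\qquad(M\to\infty).
\]
Let $\widehat\al_k$ and $\bS_k$ be the least-squares estimates from the first $t_k$ dates. Let $\widetilde\al_{k+1}$ be the intercept estimated from regime $k+1$ alone. Define
\[
 \bm w_k=\sum_j(\bK^{-1}\bm h)_j(\bS_k+\lambda_j\I)^{-1}\widehat\al_k,\qquad
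 X_k=\frac{2\sqrt T}{Md^2\delta_M}\,\bm w_k\tp\widetilde\al_{k+1}\,1\{\|\bm w_k\|\le C_1\},
\]
where $C_1$ is chosen below. Put $V_k=\sum_{l\le k}X_l^2$. Let $\nu$ be the first $k$ with $V_k\ge1$, or $M-1$ if there is none. With an independent standard normal $\xi$, reject when
\[
 Z^{\mathrm B}=\sum_{k\le\nu}X_k+\{\max(1-V_\nu,0)\}^{1/2}\xi>z_{1-\eta}.
\]

\emph{Power.}
Fix $M$. Under the alternative, $\al$, $\widehat\al_k-\al$ and $\bS_k$ are independent. Equation \eqref{eq:one} and Lemma~\ref{lem:two} give
\[
 \sqrt T\,\bm w_k\tp\al\pto\cJ_k,\qquad \bm w_k\tp\Sig\bm w_k\pto d\cJ_k/2 .
\]
We can therefore choose $C_1$, free of $M$, so that the truncation is inactive with probability tending to one. Given $\al$ and the past, $\widetilde\al_{k+1}$ is normal with mean $\al$ and covariance $\{dM+o(1)\}\Sig/T$. So the $X_k$ converge jointly to independent $\cN(\delta_Mv_k,v_k)$ variables, where $v_k=2\cJ_k/(Md^2\delta_M^2)\le C/M$ and $\sum_kv_k=1$.

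For these limit variables, $\max_k|V_k-\sum_{l\le k}v_l|\pto0$ as $M\to\infty$. Hence $V_\nu\pto1$ and $\sum_{k>\nu}v_k\pto0$. Kolmogorov's maximal inequality then gives $\sum_{k>\nu}X_k\pto0$. Thus $Z^{\mathrm B}\dto\cN(\delta_*,1)$ if $M=M_T\to\infty$ sufficiently slowly. We also take $M_T$ so slow that the squared intercept weights in each regime sum to at most $2dM_T/T$.

\emph{Size.}
Take any sequence of laws in $\mathcal M_T(C_0)$. The intercept weights annihilate the factors, so the $X_k$ are martingale differences. The Burkholder and Minkowski inequalities give $\E|X_k|^3\le CM^{-3/2}$, and hence $\E\max_kX_k^2\to0$.

Write $\xi$ as a sum of $M$ independent $\cN(0,1/M)$ variables. Then $Z^{\mathrm B}$ is the row sum of a martingale-difference array whose largest term tends to zero in $L^2$. The sum of squares of the array tends to one, because $V_\nu\le1+\max_kX_k^2$. These two conditions imply $Z^{\mathrm B}\dto\cN(0,1)$ \citep[Theorem 2.3]{McL}. The sequence of laws was arbitrary, so the convergence is uniform.
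\end{proof}

\section{Properties of the ridge information}
\begin{proof}[Proof of Proposition~\ref{prop:loss}]
Put $s=\lambda/b_\lambda$, so that $b_\lambda D_\lambda(\tau)=1/(\tau+s)$. As $\lambda$ varies, $s$ ranges over the half-line
\[
 \{s>0:\kappa\av{\tau/(\tau+s)}<1\},
\]
which shrinks as $\kappa$ grows. Let $\mathcal R_\kappa$ be the linear span of the corresponding functions $1/(\tau+s)$.

Following Lemma A.5 of \citet{ZZ}, expand \eqref{eq:hK} as a geometric series. The divided difference of $1/(\tau+s)$ at $\tau_1,\dots,\tau_n$ is $(-1)^{n-1}\prod_i(\tau_i+s)^{-1}$. For $f=\sum_ja_jD_{\lambda_j}$ we obtain $\bm a\tp\bm h=\av{\omega f}$ and $\bm a\tp\bK\bm a=2\kappa\|f\|_\kappa^2$, where
\[
 \|f\|_\kappa^2=\sum_{n\ge1}\kappa^{n-1}\mathcal Q_n(f),\qquad
 \mathcal Q_n(f)=\int(\tau_1\cdots\tau_n)^2f[\tau_1,\dots,\tau_n]^2\,dH^{\otimes n}.
\]
Here brackets denote divided differences. Consequently
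\[
 \cI(\kappa)=\sup_{f\in\mathcal R_\kappa\setminus\{0\}}\frac{\av{\omega f}^2}{\|f\|_\kappa^2},
\]
and $\cI$ is nonincreasing. Since $\|s/(\tau+s)-1\|_\kappa\to0$ as $s\to\infty$, the constants may be added to $\mathcal R_\kappa$ without changing the supremum.

(a) The choice $f=1$ gives the lower bound. The upper bound follows from $\|f\|_\kappa^2\ge\av{\tau^2f^2}$ and the Cauchy--Schwarz inequality. The bounds coincide when $\omega$ is proportional to $\tau^2$.

Conversely, suppose that $\cI(\kappa)=\cI(\kappa')$ with $\kappa<\kappa'$. Take a maximizing sequence $f_j$ for $\kappa'$ with $\|f_j\|_{\kappa'}=1$. Then $\|f_j\|_\kappa^2\ge\av{\omega f_j}^2/\cI(\kappa)\to1$, so $(\kappa'-\kappa)\mathcal Q_2(f_j)\to0$. It follows that $\Var_H(f_j)\to0$, and hence
\[
 \cI(\kappa')\le\lim_j\frac{\av{\omega f_j}^2}{\av{\tau^2f_j^2}}=\frac{\av\omega^2}{\av{\tau^2}}.
\]
So $f=1$ is a maximizer. Its first-order condition is $\av{\omega f}\av{\tau^2}=\av\omega\av{\tau^2f}$ for $f=1/(\tau+s)$ and all large $s$. By uniqueness of Stieltjes transforms, $\omega$ is proportional to $\tau^2$ on the support of $H$. In all other cases $\cI$ is strictly decreasing, and the strict inequalities follow from \eqref{eq:deltas}.

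(b) The ratio equals $1-u^2+u^2\cI(c/u)/\cI(c)$. Choose $q\in(0,1)$ with $u<cq<1$. Take $H=q\delta_1+(1-q)\delta_\varsigma$, $\omega(1)=0$ and $\omega(\varsigma)=\varsigma$, and let $\varsigma\downarrow0$.

Fix $x$ so large that $c\{q+(1-q)/(1+x)\}<1$. Then $f=1/(\tau+x\varsigma)$ belongs to $\mathcal R_c$, the norm $\|f\|_c$ stays bounded, and $\av{\omega f}=(1-q)/(1+x)$. Hence $\cI(c)$ stays bounded away from zero.

Now put $\kappa=c/u$, so that $\kappa q>1$, and let $\|f\|_\kappa\le1$. Write $A_n=f[1,\dots,1]$ and $B_n=f[1,\dots,1,\varsigma]$, each with $n$ ones, so that $B_0=f(\varsigma)$. Single terms of the norm give
\[
 |A_n|\le q^{-1/2},\qquad \varsigma|B_n|\le(1-q)^{-1/2}(\kappa q)^{-n/2}.
\]
The recursion $B_{n-1}=A_n-(1-\varsigma)B_n$ therefore yields, for every $n$,
\[
 |\av{\omega f}|\le\varsigma|f(\varsigma)|\le n\varsigma q^{-1/2}+(1-q)^{-1/2}(\kappa q)^{-n/2}.
\]
Letting $\varsigma\downarrow0$ and then $n\to\infty$ shows that $\cI(c/u)\to0$.
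\end{proof}
\end{document}
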